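\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\sq}{^{\otimes2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The information in group means]{How much information can be extracted from the group means of big noisy data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Replacing many noisy samples by the means of a few disjoint groups has been proposed as a general preprocessing step for ill-posed problems. We study the best such grouping for arbitrary bounded linear observations on a Hilbert space with independent Gaussian errors of equal variance. The main theorem states that every mixture of partitions into $M$ groups is matched, up to a factor $1-\varepsilon$ in the regularized information operator, by one partition into $O_\varepsilon(M+\cN)$ groups, where $\cN$ is the effective dimension. Consequently, once $M$ exceeds a universal multiple of one plus the effective dimension at the noise level, the minimax risk over the unit ball from $M$ group means is, within universal constants, the value of a convex program. We also obtain the exact order of the risk, for every $M$, for mixed derivatives and for the initial data of the wave equation. These two results concern periodic problems in $d$ space variables on uniform grids, with smoothness at least $(d+1)/2$ and fixed noise variance. The partitions are shown to exist; no fast construction is claimed.
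\end{abstract}

\maketitle

\section{\bf Introduction}

Modern instruments often deliver more samples than a regularization method can handle, while each sample is very inaccurate. A simple remedy addresses both difficulties: divide the $L$ samples into $M$ groups, keep the mean of each group, and regularize the small problem that remains.

Cheng, Zhang and Zhong \cite{czz} analysed this method for numerical differentiation on a uniform grid of an interval. For twice differentiable functions their estimates lead to about $L^{1/5}$ groups, and they proposed the method as a preprocessing step for general ill-posed problems. Griebel and Jahn \cite{gj} showed that averaging can preserve the optimal rate for one-dimensional integral equations with sufficiently regular kernels. These are sufficient conditions for one prescribed grouping, namely blocks of consecutive points. They leave open the question behind the proposal. For a given ill-posed problem, how much accuracy can $M$ group means retain, if the groups may have any shape?

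Two neighbouring lines of work should be mentioned. Boedihardjo, Strohmer and Vershynin \cite{bsv} and Jain, Sah and Sawhney \cite{jss} determined the worst-case covariance lost by averaging over a partition. Their error is additive and is measured in the Frobenius norm, whereas an ill-posed problem requires a relative bound in every direction. Relative bounds are known when single samples are selected. This is the subject of spectral sparsification \cite{bss,chs}, of the rounding of experimental designs \cite{alsw}, and of optimal sampling \cite{dku,cdku}. There any candidate measurements can be used together. Groups, in contrast, compete for the same samples, which adds $L$ packing constraints.

In this manuscript we show that these constraints cost only a constant factor in the number of groups. Let $\Sigma_\cP$ be the information operator of a partition $\cP$, and let $\cN(\alpha)$ be the effective dimension for the regularization parameter $\alpha$. For every convex combination $G$ of information operators of partitions into $M$ groups, Theorem \ref{main} gives a single partition with
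\[
|\cP|=O_\varepsilon\big(M+\cN(\alpha)\big),\qquad \Sigma_\cP+\alpha\succeq(1-\varepsilon)(G+\alpha).
\]
The observations may be any bounded linear functionals, and no logarithm of $L$ or of the dimension appears. The choice of groups thus becomes a convex problem, with the following consequences.
\begin{enumerate}
\item Up to this increase in the number of groups, the only obstruction to a good grouping is a Euclidean seminorm in which the observation functionals have a large $M$-means clustering error (Theorem \ref{dual}).
\item For Gaussian noise of variance $\sigma^2$ and $M\ge C_0\max\{1,\cN(\sigma^2)\}$, the minimax risk from $M$ group means is given by a convex program, within universal constants (Theorem \ref{risk}).
\item For $M\ge C(\cN(\alpha)+\log^2 2L)$, every problem has a grouping that retains a fraction of order $\min\{1,\log M/\cN(\alpha)\}$ of the regularized information. This cannot be improved, so some problems need exponentially many groups (Theorem \ref{worst}).
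\item For mixed derivatives and for the wave equation on the torus we find the order of the risk for all $M$, assuming a uniform grid, smoothness $s\ge(d+1)/2$ and fixed $\sigma$ (Theorem \ref{rates}). When $d\ge2$, both problems need polynomially more group means than general linear statistics to keep the full rate.
\end{enumerate}

Section 2 formulates the problem and collects the tools. Section 3 proves the main theorem and the first two consequences. Section 4 describes the resulting procedure, and Section 5 treats the examples.

\section{\bf Problem description and some basic results}

\subsection{Formulation of the problem}
Let $H$ be a real Hilbert space and let $\phi_1,\dots,\phi_L\in H$ be given, not all zero. We observe
\begin{equation}\label{model}
\widetilde y_i=\ip f{\phi_i}+\eta_i,\qquad i=1,\dots,L,
\end{equation}
where $\|f\|\le1$ and the $\eta_i$ are independent centred Gaussian variables of variance $\sigma^2>0$. For an equation $Kf=y$ sampled at points $x_i$, the vector $\phi_i$ represents the functional $f\mapsto(Kf)(x_i)$. We wish to recover $Sf$, where $S$ is a bounded operator from $H$ into another Hilbert space.

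A partition $\cP$ of $\{1,\dots,L\}$ produces the data $\widetilde Y_A=|A|^{-1}\sum_{i\in A}\widetilde y_i$, $A\in\cP$. Put
\[
\cR(\cP)=\inf_{\hat z}\sup_{\|f\|\le1}\E\|\hat z-Sf\|^2,\qquad \cR_M=\min_{|\cP|\le M}\cR(\cP),
\]
where $\hat z$ is any measurable function of these data. Thus $\cR_L$ is the risk without compression.

We write $v\sq=v\otimes v$, $B[f]=\ip{Bf}f$ and $\ip QG=\tr QG$. Scalars stand for multiples of the identity, and $\preceq$ is the order of quadratic forms. For $a\in[0,\infty)^L$ define
\[
|a|=\sum_ia_i,\qquad \phi(a)=\sum_ia_i\phi_i,\qquad J(a)=\frac{\phi(a)\sq}{|a|},\qquad J(0)=0,
\]
and identify a set with its indicator vector. The \emph{information operators} of $\cP$ and of the full data are
\[
\Sigma_\cP=\sum_{A\in\cP}J(A),\qquad T=\sum_i\phi_i\sq .
\]
Indeed, the Fisher information of the group means is $\sigma^{-2}\Sigma_\cP$. The counterpart of the cost functional of \cite{czz} is
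\begin{equation}\label{functional}
\Phi(f)=\sum_{A\in\cP}|A|\Big(\widetilde Y_A-\frac{\ip f{\phi(A)}}{|A|}\Big)^2+\alpha\|f\|^2,\qquad\alpha>0.
\end{equation}
Its unique minimizer is $f_\alpha=(\Sigma_\cP+\alpha)^{-1}\sum_A\widetilde Y_A\phi(A)$.

\begin{definition}
For real $M>0$, let $\cC_M$ be the set of operators $G=\sum_Aw_AJ(A)$, where $A$ runs over the nonempty subsets of $\{1,\dots,L\}$ and
\begin{equation}\label{packing}
w_A\ge0,\qquad \sum_Aw_A\le M,\qquad \sum_{A\ni i}w_A\le1\quad\text{for every }i.
\end{equation}
The effective dimension and its version for $M$ groups are
\[
\cN(\alpha)=\tr T(T+\alpha)^{-1},\qquad D_M(\alpha)=\max_{G\in\cC_M}\tr G(G+\alpha)^{-1}.
\]
A soft grouping is a finite family of vectors $a^j\in[0,1]^L$ with $\sum_ja^j_i\le1$ for every $i$.
\end{definition}

The constraints \eqref{packing} are those of the configuration relaxation used in combinatorial auctions; see \cite{feige}. The set $\cC_M$ is compact and convex, increases with $M$, and contains $\Sigma_\cP$ whenever $|\cP|\le M$.

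\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] Every $G\in\cC_M$ satisfies $G\preceq T$, and hence $D_M(\alpha)\le\cN(\alpha)$.
\item[(ii)] For $t\ge1$ we have $\cC_{tM}\subset t\,\cC_M$ and $D_{tM}(\alpha)\le D_M(\alpha/t)\le tD_M(\alpha)$.
\item[(iii)] If $(a^j)$ is a soft grouping with $\sum_j\|a^j\|_\infty\le M$, then $\sum_jJ(a^j)\preceq G$ for some $G\in\cC_M$.
\item[(iv)] If each member of a soft grouping $(a^j)$ is constant on the groups of $\cP$, then $\sum_jJ(a^j)\preceq\Sigma_\cP$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $J$ is positively homogeneous, and $J(a+b)\preceq J(a)+J(b)$ by the Cauchy--Schwarz inequality. Splitting a set into points gives (i). Writing $a^j$ as a nonnegative combination of its level sets gives (iii), and writing it as a combination of the groups of $\cP$ gives (iv). For (ii), divide the weights by $t$ and use $x/(x+\alpha/t)\le tx/(x+\alpha)$.
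\end{proof}

\subsection{Some results in statistics and matrix analysis}
The following two estimates are standard.

\begin{lemma}\label{stat}
Let $\cP$ be a partition and $\Sigma=\Sigma_\cP$.
\begin{enumerate}
\item[(i)] If $E$ is a bounded operator of finite rank on $H$ and $\|f\|\le1$, then
\[
\E\|E(f_\alpha-f)\|^2\le\alpha\|E(\Sigma+\alpha)^{-1}E^*\|+\sigma^2\tr E(\Sigma+\alpha)^{-1}E^*.
\]
\item[(ii)] If $\Gamma:\mathbb R^m\to H$ has orthogonal columns and $\tr\Gamma^*\Gamma\le1$, then
\[
\cR(\cP)\ge\tr S\Gamma(\pi^2+\sigma^{-2}\Gamma^*\Sigma\Gamma)^{-1}\Gamma^*S^*.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The error $f_\alpha-f$ has mean $-\alpha(\Sigma+\alpha)^{-1}f$ and covariance $\sigma^2\Sigma(\Sigma+\alpha)^{-2}$. Both $\alpha(\Sigma+\alpha)^{-2}$ and $\Sigma(\Sigma+\alpha)^{-2}$ are at most $(\Sigma+\alpha)^{-1}$.

(ii) Take $f=\Gamma\vartheta$, where the coordinates of $\vartheta$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|f\|\le1$, and the prior has Fisher information $\pi^2$. After projection onto the range of $S\Gamma$, an estimator has the form $S\Gamma\hat\vartheta$. The matrix van Trees inequality \cite{vt} bounds $\E(\hat\vartheta-\vartheta)\sq$ from below by the inverse of the sum of the Fisher informations of the prior and of the data. This inverse is $(\pi^2+\sigma^{-2}\Gamma^*\Sigma\Gamma)^{-1}$.
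\end{proof}

We also need Bownik's discrepancy theorem. It extends the solution of the Kadison--Singer problem \cite{mss} and the rank one theorem of \cite{kls}.

\begin{theorem}[{\cite[Theorem 1.2]{bownik}}]\label{bownik}
Let $A_p$ be finitely many positive semidefinite matrices, and let $\xi_p$ be independent real random variables with finitely many values. Put
\[
v^2=\max\Big\{\max_p\Var(\xi_p)(\tr A_p)^2,\ \Big\|\sum_p\Var(\xi_p)(\tr A_p)A_p\Big\|\Big\}.
\]
Then some outcome satisfies $\|\sum_p(\xi_p-\E\xi_p)A_p\|\le4v$.
\end{theorem}

\section{\bf Main theoretical results}

We first replace a member of $\cC_M$ by a soft grouping with $O(M)$ members, and then round it to a partition. All information operators vanish on the orthogonal complement of $H_0=\operatorname{span}\{\phi_i\}$. Until Theorem \ref{main} is proved we may therefore assume $H=H_0$. We fix $\alpha>0$ and integers $M\ge1$, $q\ge200$, and put
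\[
\theta=1/q,\qquad n=M\theta^{-4}.
\]

The first lemma deals with the packing constraints. A sample that has often been used gives geometrically decreasing shares to later groups, so it is never overdrawn. A matrix potential ensures that such samples matter little in every direction. The potentials here and in Lemma \ref{soft} are variants of the barriers of Batson, Spielman and Srivastava \cite{bss}; see \cite{chs} for updates of higher rank and \cite{cdku} for versions that use an effective dimension.

\begin{lemma}\label{online}
Let $0\ne G\in\cC_M$ satisfy $\tr G(G+\alpha)^{-1}\le M$. Suppose that at most $n$ operators $Q_j\succeq0$ are presented in turn, each of which may depend on the earlier answers. One can answer $Q_j$ by a vector $a^j\in[0,\theta^3]^L$ so that $(a^j)$ is a soft grouping and
\begin{equation}\label{gain}
n\ip{Q_j}{J(a^j)}\ge(1-6\theta)\ip{Q_j}G-\theta\alpha\tr Q_j\quad\text{for all }j.
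\end{equation}
\end{lemma}
\begin{proof}
Write $G=\sum w_AJ(A)$ as in \eqref{packing}, and consider only sets with $w_A>0$. Put
\[
\delta=\theta^2/M,\qquad \beta=n\delta=\theta^{-2},\qquad h_*=2e^\beta\theta^{-2},\qquad \Pi_i=\sum_{A\ni i}\frac{w_A}{|A|}J(A).
\]
We keep numbers $h_i$, initially $1$, and a number $u$, initially $2$. With $h(A)=\sum_{i\in A}h_i$, let
\[
W=\sum_ih_i\Pi_i=\sum_Aw_A\frac{h(A)}{|A|}J(A).
\]
Write $\widehat X=(G+\alpha)^{-1/2}X(G+\alpha)^{-1/2}$ and $\Psi(Y)=\tr Y(1-Y)^{-1}$. We shall maintain
\begin{equation}\label{inv}
\widehat W\prec u,\qquad\Psi(\widehat W/u)\le M.
\end{equation}
This holds at the start, since $W=G$ and $\Psi(\widehat G/2)\le\tr\widehat G\le M$.

{\bf Step 1.} The admissible step sizes.

Each round begins by multiplying $u$ by $1+\delta$. Thus $u\le2e^\beta$ throughout, and \eqref{inv} gives
\begin{equation}\label{W}
W\preceq\theta^2h_*(G+\alpha).
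\end{equation}
With the new $u$, put $Y=\widehat W/u\ne0$ and $Y_A=u^{-1}\sum_{i\in A}h_i\widehat\Pi_i$. Convexity of $x\mapsto\Psi(xY)$ yields
\begin{equation}\label{slack}
\Psi(Y)+\delta\tr Y(1-Y)^{-2}\le\Psi((1+\delta)Y)\le M.
\end{equation}
Define $t_A\in(0,\theta]$ by
\[
\frac1{t_A}=\frac{\tr Y_A(1-Y)^{-2}}{\delta\tr Y(1-Y)^{-2}}+\tr Y_A(1-Y)^{-1}+\frac1\theta .
\]
If $X\succeq0$ and $\tr X<1$, then $(1-X)^{-1}\preceq1+X/(1-\tr X)$. Apply this to $X=t_A(1-Y)^{-1/2}Y_A(1-Y)^{-1/2}$. We obtain $Y+t_AY_A\prec1$ and, by \eqref{slack},
\[
\Psi(Y+t_AY_A)\le\Psi(Y)+\frac{\tr Y_A(1-Y)^{-2}}{1/t_A-\tr Y_A(1-Y)^{-1}}\le M.
\]
So for any one set $A$ we may multiply all $h_i$, $i\in A$, by $1+t_A$ and keep \eqref{inv}. Moreover $\sum_Aw_AY_A\preceq Y$ by \eqref{packing}, whence
\begin{equation}\label{cost}
\sum_A\frac{w_A}{t_A}\le\frac1\delta+M+\frac M\theta\le\frac{(1+\theta)^2}\delta .
\end{equation}

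{\bf Step 2.} The answer to $Q=Q_j$.

Say that $i$ has level $0$ if $h_i<4h_*$, and level $k\ge1$ if $4^kh_*\le h_i<4^{k+1}h_*$. Let $A_k$ be the set of points of $A$ with level $k$, and put
\[
g_A=\max_{k\ge0}2^{-k}\ip Q{J(A_k)},\qquad z_A=\frac{h(A)}{h_*|A|}.
\]
We have $\sum_{k\ge1}4^k|A_k|\le z_A|A|$ and $\sum_{k\ge1}2^{-k}=1$. The triangle and Cauchy--Schwarz inequalities give
\[
\|Q^{1/2}\phi(A)\|\le\sqrt{g_A}\sum_{k\ge0}(2^k|A_k|)^{1/2}\le\sqrt{g_A|A|}\,(1+\sqrt{z_A}).
\]
Since $(1+\sqrt z)^{-2}\ge1-2\sqrt z\ge1-\theta-z/\theta$, it follows that $g_A\ge(1-\theta-z_A/\theta)\ip Q{J(A)}$. Summing and using \eqref{W},
\begin{equation}\label{sumg}
\sum_Aw_Ag_A\ge(1-\theta)\ip QG-\frac{\ip QW}{\theta h_*}\ge(1-2\theta)\ip QG-\theta\alpha\tr Q.
\end{equation}
Choose $A$ to maximize $t_Ag_A$, and choose $k$ attaining $g_A$. Answer with
\[
a^j=\frac{t_A2^{-k}}{(1+\theta)^2\beta}\,\mathbf 1_{A_k},
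\]
and then multiply $h_i$ by $1+t_A$ for all $i\in A$. Clearly $\|a^j\|_\infty\le\theta^3$. By \eqref{cost},
\[
\ip Q{J(a^j)}=\frac{t_Ag_A}{(1+\theta)^2\beta}\ge\frac1{(1+\theta)^4n}\sum_{A'}w_{A'}g_{A'}.
\]
Together with \eqref{sumg} this proves \eqref{gain}.

{\bf Step 3.} The packing constraints.

Fix $i$ and consider the rounds whose chosen set $A$ contains $i$. Over the rounds that $i$ starts at level $0$, the product of the factors $1+t_A$ is at most $4h_*(1+\theta)\le5h_*$. For each level $k\ge1$ the corresponding product is at most $5$. Since $t\le(1+\theta)\log(1+t)$ on $[0,\theta]$,
\[
\sum_ja^j_i\le\frac{\log(5h_*)+\log5}{(1+\theta)\beta}=\frac{q^2+\log(50q^2)}{q^2+q}\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{soft}
Assume $D_M(\alpha)\le M$. For every $G_1\in\cC_M$ there is a soft grouping $(a^j)$ with at most $n$ members such that $\sum_jJ(a^j)+\alpha\succeq(1-13\theta)G_1$.
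\end{lemma}
\begin{proof}
We may assume $G_1\ne0$.

{\bf Step 1.} A determinant bound.

Let $G_0$ maximize $\log\det(X+\alpha)$ over $X\in\cC_M$, as in the theory of optimal designs \cite{kw}. Put $G=(1-\theta)G_1+\theta G_0\in\cC_M$ and $D=M/\theta$. For $X\in\cC_M$ and $x>0$,
\[
\frac d{dx}\log\det(xX+\alpha)=\tr X(xX+\alpha)^{-1}\le M\max\{1,1/x\}.
\]
Integrate over $[1,2/\theta]$ for $X$ and over $[\theta^2,1]$ for $G_0$. As $\theta^2G_0\preceq\theta G$, we get
\begin{equation}\label{det}
\log\det\Big(\frac2\theta X+\alpha\Big)\le\log\det(G_0+\alpha)+2D\le\log\det(\theta G+\alpha)+4D .
\end{equation}

{\bf Step 2.} The iteration.

We run Lemma \ref{online} for $G$. Let $\Sigma$ be the sum of the operators $J(a^j)$ obtained so far, and let $B=\Sigma+\alpha-\ell G$. Initially $\Sigma=0$ and $\ell=-\theta$. We maintain
\begin{equation}\label{inv2}
B\succ0,\qquad\tr GB^{-1}\le D,
\end{equation}
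which holds at the start. There are $n$ rounds. In each of them $\ell$ stays fixed or increases by $\gamma=(1-10\theta)/n$.

In a given round put $B'=B-\gamma G$. By \eqref{inv2} we have $G\preceq DB$, so $B'\succeq(1-\theta^3)B$. Set
\[
R=(B')^{-1},\qquad \varphi=\tr GR\le2D,\qquad Q=RGR,\qquad U=\ip QG .
\]
The functions $x\mapsto\tr G(B-xG)^{-1}$ and $x\mapsto-\log\det(B-xG)$ are convex on $[0,\gamma]$. Hence
\begin{equation}\label{shift}
\varphi\le D+\gamma U,\qquad\log\det B'\ge\log\det B-2\gamma D.
\end{equation}

{\bf Case 1.} If $\varphi\le D$, increase $\ell$ by $\gamma$ and add no group.

Suppose now that $\varphi>D\ge2M$. Since $\ell+\gamma\le1$, we have $\varphi=\ip Q{B'}\ge\alpha\tr Q-U$. The Cauchy--Schwarz inequality for the trace gives
\[
\varphi^2\le\tr G(G+\alpha)^{-1}\cdot\tr GR(G+\alpha)R\le M(U+\alpha\tr Q).
\]
Thus $2(\alpha\tr Q-U)\le2\varphi\le U+\alpha\tr Q$, that is, $\alpha\tr Q\le3U$. Present $Q$ to Lemma \ref{online}, and add the resulting operator $J(a)=v\sq$ to $\Sigma$. By \eqref{gain}, $Q[v]\ge(1-9\theta)U/n$.

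{\bf Case 2.} If $R[v]\le\theta$, also increase $\ell$ by $\gamma$. Condition \eqref{inv2} persists, because the Sherman--Morrison formula and \eqref{shift} give
\[
\tr G(B'+v\sq)^{-1}=\varphi-\frac{Q[v]}{1+R[v]}\le\varphi-\gamma U\le D.
\]

{\bf Case 3.} If $R[v]>\theta$, keep $\ell$ fixed. Then $B$ increases, so \eqref{inv2} persists, and $\log\det B$ grows by
\[
\log(1+B^{-1}[v])\ge\log\big(1+(1-\theta^3)\theta\big)\ge\theta/2 .
\]

{\bf Step 3.} Case 3 is rare.

We have $\sum_j\|a^j\|_\infty\le n\theta^3=M/\theta$. By Lemma \ref{basic}(ii) and (iii), the final $\Sigma$ is at most $G'/\theta$ for some $G'\in\cC_M$. The final $B$ is therefore at most $2X/\theta+\alpha$ with $X=(G'+G)/2$, whereas the initial $B$ is $\theta G+\alpha$. If Case 3 occurs $n_3$ times, \eqref{det} and \eqref{shift} give $n_3\theta/2-2D\le4D$. Hence $n_3\le12M\theta^{-2}\le\theta n$, and at the end
\[
\ell\ge-\theta+(1-\theta)(1-10\theta)\ge1-12\theta .
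\]
Since $B\succ0$, we conclude that $\Sigma+\alpha\succeq\ell G\succeq(1-13\theta)G_1$.
\end{proof}

Next we round the shares to $0$ or $1$. We remove one binary digit at a time, a classical device of discrepancy theory \cite{lsv}. In the next lemma $e_j$ denotes a coordinate vector.

\begin{lemma}\label{bits}
Let $\psi_i$ be finitely many vectors of norm at most $1$, and let $m_j\ge\theta^{-2}$ be finitely many numbers. For a matrix $x=(x_{ij})$ put
\[
V_{ij}=\frac{\psi_i\sq\oplus e_j\sq}{m_j},\qquad V(x)=\sum_{i,j}x_{ij}V_{ij},\qquad Z(x)=\sum_{i,j}\frac{x_{ij}}{\sqrt{m_j}}\,\psi_i\otimes e_j .
\]
Suppose that $x$ is nonnegative, has row sums at most $1$, and satisfies $V(x)\preceq1$. Then there is a $0$--$1$ matrix $x'$ with row sums at most $1$ such that
\[
\|Z(x')-Z(x)\|\le63,\qquad\|V(x')-V(x)\|\le126\,\theta .
\]
\end{lemma}
\begin{proof}
There are finitely many candidates $x'$. By approximation from below we may thus assume that the entries of $x$ are dyadic rationals. Add a column $j=0$ that makes every row sum equal to $1$. Put $V_{i0}=0$, $\omega_0=0$, and $\omega_j=e_j/\sqrt{m_j}$ for $j\ne0$.

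Suppose the current matrix has entries in $2^{-b}\mathbb Z$, with $b\ge1$, and satisfies $V\preceq2$. Each row contains an even number of odd multiples of $2^{-b}$. Split them into pairs. For a pair $p=(i;j,j')$ let $\omega=\omega_j-\omega_{j'}$, so that $0<\|\omega\|\le\sqrt2\,\theta$, and define
\[
A_p=\frac{(\|\omega\|\psi_i,\ \omega)\sq}{\|\omega\|}\ \oplus\ \frac{V_{ij}}\theta\ \oplus\ \frac{V_{ij'}}\theta .
\]
Then $\tr A_p\le2\|\omega\|+2\|\omega\|^2/\theta\le5\|\omega\|$. Also
\[
(\|\omega\|\psi_i,\omega)\sq\preceq2\big(\|\omega\|^2\psi_i\sq\oplus\omega\sq\big)\preceq4(V_{ij}+V_{ij'}).
\]
So each of the three blocks of $(\tr A_p)A_p$ is at most $20(V_{ij}+V_{ij'})$. The paired entries are at least $2^{-b}$, whence $\sum_p(V_{ij}+V_{ij'})\preceq2^{b+1}$.

Apply Theorem \ref{bownik} with symmetric variables $\xi_p=\pm2^{-b}$. Here $v^2\le40\cdot2^{-b}$, so some outcome has $\|\sum_p\xi_pA_p\|\le26\cdot2^{-b/2}$. Add $\xi_p$ to the entry $(i,j)$ and subtract it from $(i,j')$. The new entries are nonnegative multiples of $2^{-b+1}$, and the row sums are unchanged.

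The change in $Z$ is an off-diagonal corner of the first block of $\sum_p\xi_pA_p$. The change in $V$ is $\theta$ times the difference of the other two blocks. Since $26\sum_{b\ge1}2^{-b/2}\le63$, the accumulated changes never exceed $63$ and $126\theta<1$, respectively. In particular $V\preceq2$ at every stage. After the stage $b=1$, delete the added column.
\end{proof}

The rounding error is absorbed by a small set of samples that are kept as groups of size one.

\begin{lemma}\label{hard}
Assume $D_M(\alpha)\le\theta^4M/2$. Let $(a^j)$ be a soft grouping with at most $n$ members, and let $\Sigma=\sum_jJ(a^j)$. There is a partition $\cP$ with $|\cP|\le4n\theta^{-4}$ and $\Sigma_\cP+\alpha\succeq(1-130\theta)(\Sigma+\alpha)$.
\end{lemma}
\begin{proof}
Discard zero members. Put $m_j=|a^j|$ and $p_i=\sum_ja^j_i/m_j$, so that $\sum_ip_i\le n$.

{\bf Step 1.} The groups of size one.

Let $z$ maximize
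\[
\log\det\Big(\alpha+\sum_iz_i\phi_i\sq\Big)-\theta^4\sum_iz_i\qquad\text{subject to}\quad\min\{1,\theta^{-4}p_i\}\le z_i\le1 .
\]
Put $\Omega=\alpha+\sum z_i\phi_i\sq$, $\chi_i=\Omega^{-1/2}\phi_i$ and $\cI=\{i:z_i<1\}$. The partial derivatives of the objective are $\|\chi_i\|^2-\theta^4$. Therefore
\begin{equation}\label{kkt}
\|\chi_i\|^2\le\theta^4\quad\text{and}\quad p_i\le\theta^4z_i\qquad(i\in\cI),
\end{equation}
while $\|\chi_i\|^2\ge\theta^4$ whenever $z_i$ exceeds its lower limit. With $k=\max\{M,\sum z_i\}$ we have $\sum z_i\phi_i\sq\in\cC_k$. Lemma \ref{basic}(ii) gives
\[
\sum_iz_i\le\theta^{-4}\Big(n+\sum_iz_i\|\chi_i\|^2\Big)\le\theta^{-4}\big(n+D_k(\alpha)\big)\le n\theta^{-4}+\frac k2 .
\]
Hence $\sum z_i\le\bar k:=2n\theta^{-4}$.

Apply Theorem \ref{bownik} to $A_i=\chi_i\sq\oplus(1/\bar k)$, $i\in\cI$, where the second block has size one, with Bernoulli variables $\xi_i$ of mean $z_i$. Since $\tr A_i\le2\theta^4$ and $\sum_\cI z_iA_i\preceq1$, some outcome has error at most $4\sqrt2\,\theta^2\le1/2$. Let $F$ consist of the points outside $\cI$ and the points with $\xi_i=1$. Then
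\begin{equation}\label{F}
|F|\le3n\theta^{-4},\qquad\Omega\preceq2\Big(\alpha+\sum_{i\in F}\phi_i\sq\Big).
\end{equation}

{\bf Step 2.} The other groups.

For $i\in\cI$ let $\psi_i=\theta^{-2}\chi_i$. By \eqref{kkt}, $\|\psi_i\|\le1$ and $\sum_\cI p_i\psi_i\sq\preceq1$. Call $j$ large if $m_j\ge\theta^{-2}$, and small otherwise. Lemma \ref{bits} applies to the matrix $x_{ij}=a^j_i$ with $i\in\cI$ and $j$ large, and yields $x'$. Define a soft grouping by
\[
b^j_i=\begin{cases}a^j_i,&i\notin\cI,\\ x'_{ij},&i\in\cI,\ j\text{ large},\\0,&i\in\cI,\ j\text{ small}.\end{cases}
\]
The second block of $V(x')-V(x)$ shows that $|b^j|\le(1+126\theta)m_j$.

Fix $f$ and put $\Delta_j=m_j^{-1/2}\ip f{\phi(a^j)-\phi(b^j)}$. Since $\phi_i=\theta^2\Omega^{1/2}\psi_i$ on $\cI$, the bound for $Z$ gives $\sum_{j\text{ large}}\Delta_j^2\le63^2\theta^4\,\Omega[f]$. By the Cauchy--Schwarz inequality and \eqref{kkt},
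\[
\sum_{j\text{ small}}\Delta_j^2\le\sum_{j\text{ small}}\sum_{i\in\cI}a^j_i\ip f{\phi_i}^2\le\theta^{-2}\sum_{i\in\cI}p_i\ip f{\phi_i}^2\le\theta^2\,\Omega[f].
\]
Altogether $\sum_j\Delta_j^2\le2\theta^2\Omega[f]$.

Let $\cP$ consist of the single points of $F$, the sets $\{i\notin F:x'_{ij}=1\}$, and the set of remaining points, omitting empty sets. Then $|\cP|\le3n\theta^{-4}+n+1\le4n\theta^{-4}$. Lemma \ref{basic}(iv) gives $\sum J(b^j)\preceq\Sigma_\cP$, and \eqref{F} gives $\Omega\preceq2(\Sigma_\cP+\alpha)$. By the triangle inequality,
\[
(\Sigma+\alpha)[f]^{1/2}\le\big(\sqrt{1+126\theta}+2\theta\big)\,(\Sigma_\cP+\alpha)[f]^{1/2}.
\]
The factor is at most $1+65\theta$, and the claim follows.
\end{proof}

\begin{theorem}\label{main}
Let $0<\varepsilon<1$ and put $C_\varepsilon=4\lceil200/\varepsilon\rceil^8$. Put also $C_0=2C_{1/2}^2$. Let $\phi_1,\dots,\phi_L$ be arbitrary, let $\alpha>0$, let $M\ge1$ be an integer, and let $G\in\cC_M$.
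\begin{enumerate}
\item[(i)] There is a partition $\cP$ into at most $2C_\varepsilon^2(M+\cN(\alpha))$ groups with
\begin{equation}\label{mainineq}
\Sigma_\cP+\alpha\succeq(1-\varepsilon)(G+\alpha).
\end{equation}
\item[(ii)] If $M\ge C_\varepsilon D_M(\alpha)$, then $C_\varepsilon M$ groups suffice for \eqref{mainineq}.
\item[(iii)] If $M\ge C_0\max\{1,D_M(\alpha)\}$, there is a partition into at most $M$ groups with $\Sigma_\cP+\alpha\succeq(G+\alpha)/C_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii). Take $q=\lceil200/\varepsilon\rceil$. Then $D_M(\alpha)\le\theta^4M/2$, and $D_M(\theta\alpha)\le M$ by Lemma \ref{basic}(ii). Lemma \ref{soft}, with $\theta\alpha$ in place of $\alpha$, gives a soft grouping with $\sum J(a^j)+\alpha\succeq(1-13\theta)(G+\alpha)$. Lemma \ref{hard} turns it into a partition with at most $4M\theta^{-8}$ groups. The total factor is at least $1-143\theta\ge1-\varepsilon$.

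For (i), apply (ii) with $M+\lceil C_\varepsilon\cN(\alpha)\rceil$ in place of $M$, using Lemma \ref{basic}(i). For (iii), put $c=C_{1/2}$ and $M'=\lfloor M/c\rfloor\ge M/(2c)$. Then $M'\ge cD_{M'}(\alpha)$ and $G/(2c)\in\cC_{M'}$. Part (ii) with $\varepsilon=1/2$ gives at most $M$ groups and the factor $1/(4c)\ge1/C_0$.
\end{proof}

\begin{remark}
The dimension term in {\rm(i)} cannot be omitted. Index $L=M^2$ orthonormal vectors by a square array, and let $G$ be the average of the information operators of the row and column partitions. If $i\ne i'$ share a group of $\cP$, then $f=\phi_i-\phi_{i'}$ has $\Sigma_\cP[f]=0$ and $G[f]\ge1/M$. For $\alpha<(1-\varepsilon)/(2M)$, inequality \eqref{mainineq} therefore forces $|\cP|=M^2\ge\cN(\alpha)$.
\end{remark}

The first consequence is a min--max theorem. Define the efficiency of the best grouping by
\[
\eff_M(\alpha)=\max_{|\cP|\le M}\ \inf_{f\ne0}\frac{(\Sigma_\cP+\alpha)[f]}{(T+\alpha)[f]} .
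\]
For $0\ne Q\succeq0$ on $H_0$, let $\mathcal W_M(Q)=\min_{c_1,\dots,c_M}\sum_i\min_j\|Q^{1/2}\phi_i-c_j\|^2$ be the $M$-means clustering error of the vectors $Q^{1/2}\phi_i$. Put
\[
\kappa_M(\alpha)=1-\max_Q\frac{\mathcal W_M(Q)}{\ip Q{T+\alpha}} .
\]
In $\kappa_M$ the clusters may depend on $Q$, while in $\eff_M$ one partition has to serve all directions.

\begin{theorem}\label{dual}
For every integer $M\ge1$, every $\alpha>0$ and $0<\varepsilon<1$, and every $M'\ge2C_\varepsilon^2(M+\cN(\alpha))$,
\[
\eff_M(\alpha)\le\kappa_M(\alpha)\le\frac{\eff_{M'}(\alpha)}{1-\varepsilon}.
\]
\end{theorem}
\begin{proof}
The number $\ip Q{T-\Sigma_\cP}$ is the sum of squared distances from the vectors $Q^{1/2}\phi_i$ to their group means. Hence $\kappa_M=\min_Q\max_{|\cP|\le M}\ip Q{\Sigma_\cP+\alpha}$, where $Q$ is normalized by $\ip Q{T+\alpha}=1$. This gives the first inequality. By von Neumann's minimax theorem, some convex combination $G$ of the operators $\Sigma_\cP$, $|\cP|\le M$, satisfies $G+\alpha\succeq\kappa_M(T+\alpha)$ on $H_0$. The same holds on $H$, since $\kappa_M\le1$. Now apply Theorem \ref{main}(i).
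\end{proof}

The second consequence concerns the risk. Define
\[
\rho_M=\inf\big\{\|S-E\|^2+\sigma^2\tr E(G+\sigma^2)^{-1}E^*:\ G\in\cC_M,\ E\text{ bounded of finite rank}\big\}.
\]
The objective is jointly convex in $(E,G)$. For a fixed experiment, variational descriptions of the risk over an ellipsoid are known \cite{pwx}. What is new here is the optimization over partitions.

\begin{theorem}\label{risk}
In the model \eqref{model}, $\cR_M\ge\pi^{-2}\rho_M$ for every integer $M\ge1$. If $M\ge C_0\max\{1,D_M(\alpha)\}$, then for all $G\in\cC_M$ and all bounded $E$ of finite rank,
\begin{equation}\label{upper}
\cR_M\le2\|S-E\|^2+2C_0\Big(\alpha\|E(G+\alpha)^{-1}E^*\|+\sigma^2\tr E(G+\alpha)^{-1}E^*\Big).
\end{equation}
In particular, for $M\ge C_0\max\{1,\cN(\sigma^2)\}$,
\begin{equation}\label{char}
\pi^{-2}\rho_M\le\cR_M\le4C_0\,\rho_M .
\end{equation}
\end{theorem}
\begin{proof}
Take the partition of Theorem \ref{main}(iii) and the estimator $Ef_\alpha$. Lemma \ref{stat}(i) gives \eqref{upper}. The upper bound in \eqref{char} is the case $\alpha=\sigma^2$, because the norm of a positive operator is at most its trace.

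For the lower bound, fix $\cP$ with $|\cP|\le M$. Let $Z:\mathbb R^\cP\to H$ have the columns $\phi(A)/\sqrt{|A|}$, so that $ZZ^*=\Sigma_\cP$. Consider
\[
F(X,\Lambda)=\tr(S-XZ^*)\Lambda(S-XZ^*)^*+\sigma^2\|X\|_{HS}^2,
\]
where $\Lambda\succeq0$ has finite rank and $\tr\Lambda\le1$. Write $\Lambda=\Gamma\Gamma^*$, where $\Gamma$ has orthogonal columns. Completing the square and using Lemma \ref{stat}(ii),
\[
\min_XF(X,\Lambda)=\tr S\Gamma(1+\sigma^{-2}\Gamma^*\Sigma_\cP\Gamma)^{-1}\Gamma^*S^*\le\pi^2\cR(\cP).
\]
The minimizer lies in the weakly compact ball $\|X\|_{HS}\le\|S\|/\sigma$. The function $F$ is convex and weakly lower semicontinuous in $X$, and affine and continuous in $\Lambda$ for the trace norm. Sion's minimax theorem \cite{sion} therefore gives one $X$ with
\[
\|S-XZ^*\|^2+\sigma^2\|X\|_{HS}^2=\sup_\Lambda F(X,\Lambda)\le\pi^2\cR(\cP).
\]
Since $Z^*(\Sigma_\cP+\sigma^2)^{-1}Z\preceq1$, the pair $E=XZ^*$, $G=\Sigma_\cP$ shows that $\rho_M\le\pi^2\cR(\cP)$.
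\end{proof}

\begin{remark}
We do not assert \eqref{char} for smaller $M$. In that range one uses \eqref{upper} with a larger $\alpha$, and this gives the exact order in Theorem \ref{rates}. There it matters that the hypothesis involves $D_M(\alpha)$ rather than $\cN(\alpha)$.
\end{remark}

\section{\bf Algorithm}

The results above lead to the following procedure. Its first two steps do not use the measured values.
\begin{enumerate}
\item Choose $\alpha$ and weights satisfying \eqref{packing}. The sets may overlap, and there may be many more than $M$ of them.
\item Run the iterations of Lemmas \ref{online} and \ref{soft}, and round the result by Lemma \ref{hard}.
\item Read the data once and form the group means. This takes $L$ additions and one accumulator per group.
\item With $\bar\phi_A=\phi(A)/|A|$, solve the system of order $|\cP|$
\[
\sum_{B\in\cP}\ip{\bar\phi_A}{\bar\phi_B}\,c_B+\frac\alpha{|A|}\,c_A=\widetilde Y_A,\qquad A\in\cP .
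\]
Then $f_\alpha=\sum_Ac_A\bar\phi_A$ minimizes \eqref{functional}, and the output is $Ef_\alpha$.
\end{enumerate}
We make no claim about the cost of the first two steps. The set $\cC_M$ is described by exponentially many weights, and Theorem \ref{bownik} is used only as an existence statement. The constants $C_\varepsilon$ are far too large for computation, and the examples below are analytical.

\section{\bf Examples}

Higher integrability of the exact data limits what any grouping can retain. The argument is close to the bounds for quantized Fisher information in \cite{bho}.

\begin{lemma}\label{Lp}
Let $g_1,\dots,g_m\in H$ and $2\le p<\infty$. Suppose that $(L^{-1}\sum_i|\ip f{\phi_i}|^p)^{2/p}\le\Lambda\sum_kc_k^2$ for all $f=\sum_kc_kg_k$. Then $\sum_kG[g_k]\le\Lambda LM^{2/p}$ for every $G\in\cC_M$.
\end{lemma}
\begin{proof}
By duality and H\"older's inequality,
\[
\sum_kJ(A)[g_k]=\max_{\sum c_k^2=1}\frac1{|A|}\Big(\sum_{i\in A}\ip f{\phi_i}\Big)^2\le\Lambda L^{2/p}|A|^{1-2/p}.
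\]
Since $\sum w_A|A|\le L$ and $\sum w_A\le M$, H\"older's inequality also gives $\sum w_A|A|^{1-2/p}\le L^{1-2/p}M^{2/p}$.
\end{proof}

\subsection{The worst case}

\begin{theorem}\label{worst}
There are universal constants $c,C>0$ such that, for all $\phi_1,\dots,\phi_L$, all $\alpha>0$ and all $M\ge C(\cN(\alpha)+\log^22L)$,
\[
\eff_M(\alpha)\ge c\min\Big\{1,\frac{\log M}{\cN(\alpha)}\Big\}.
\]
Conversely, for each $m\ge1$ there are a problem with $L=2^m$ and an $\alpha$ with $m/2\le\cN(\alpha)\le m$ such that $\eff_M(\alpha)\le7\log(eM)/m$ for all $M\ge1$.
\end{theorem}
\begin{proof}
Let $k=\lfloor\frac14\log_5M\rfloor$ and $M_1=5^k\lceil\log_22L\rceil+1$. If $C$ is large, then $k\ge1$ and $2C_{1/2}^2(M_1+\cN)\le M$, where $\cN=\cN(\alpha)$. By Theorem \ref{dual} it suffices to find, for each $Q$ with $\ip Q{T+\alpha}=1$, a partition into at most $M_1$ groups with $\ip Q{\Sigma_\cP+\alpha}\ge\min\{1,k/\cN\}/128$. This is trivial if $\alpha\tr Q\ge1/2$, so assume $\ip QT\ge1/2$.

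Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q^{1/2}TQ^{1/2}$, continued by zeros, and let $b=\lambda_1+\dots+\lambda_k$. The sum $\sum_j\sqrt{\lambda_j}$ is the trace norm of the product of $Q^{1/2}(T+\alpha)^{1/2}$ and $(T+\alpha)^{-1/2}T^{1/2}$, so it is at most $\sqrt\cN$. Hence $1/2\le\sum_j\lambda_j\le b+\sqrt{b\cN/k}$, which gives $b\ge\min\{1,k/\cN\}/16$.

Let $v_i$ be the projection of $Q^{1/2}\phi_i$ onto the first $k$ eigenvectors, so that $\sum\|v_i\|^2=b$. Put the points with $\|v_i\|^2\le b/(2L)$ into one group. They carry at most $b/2$. Classify the others by the interval $(2^{-l}b,2^{1-l}b]$ containing $\|v_i\|^2$, and by a point $\omega$ nearest to $v_i/\|v_i\|$ in a $\frac12$-net of the sphere with at most $5^k$ points. In such a class $A$ we have $\ip{v_i}\omega\ge\frac78\|v_i\|$, and therefore $\ip Q{J(A)}\ge\frac14\sum_{i\in A}\|v_i\|^2$. Thus $\ip Q{\Sigma_\cP}\ge b/8$, as required.

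For the converse let $\phi_i$ run through $\{-1,1\}^m\subset\mathbb R^m$, and let $\alpha=L/m$. Then $T=L$ and $\cN=m^2/(m+1)$. By Khintchine's inequality, Lemma \ref{Lp} applies to the coordinate vectors with $\Lambda=p$. The choice $p=2\log(eM)$ gives $\tr\Sigma_\cP\le2eL\log(eM)$. The least eigenvalue of $\Sigma_\cP+\alpha$ is then at most $7L\log(eM)/m$.
\end{proof}

\subsection{Mixed derivatives and the wave equation}
From now on $n$ is the number of grid points per coordinate. Given a weight $\nu$ on $\mathbb Z^d$, put $\|f\|_r^2=\sum_k\nu(k)^{2r}|\hat f(k)|^2$ for real functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix
\[
s\ge(d+1)/2,\qquad0\le r<s,\qquad\sigma>0 .
\]
The space $H$ has the norm $\|\cdot\|_s$, and $S$ is its embedding into the space with norm $\|\cdot\|_r$. We consider two problems.
\begin{enumerate}
\item[(D)] \emph{Numerical differentiation.} Here $d\ge1$ and $\nu(k)=\prod_j\max\{1,|k_j|\}$. The function $f$ is sampled at the $L=n^d$ points of $\{0,\frac1n,\dots,\frac{n-1}n\}^d$. For integer $r$, the loss measures all derivatives of order at most $r$ in each variable.
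\item[(W)] \emph{The wave equation.} Here $d\ge2$ and $\nu(k)=\max\{1,|k|\}$. The solution
\[
u(x,t)=\sum_k\hat f(k)\cos(2\pi|k|t)e^{2\pi ik\cdot x}
\]
of $u_{tt}=\Delta u$, $u(\cdot,0)=f$, $u_t(\cdot,0)=0$ is sampled at the $L=n^{d+1}$ points of $\{0,\frac1n,\dots,\frac{n-1}n\}^{d+1}$.
\end{enumerate}
Constants in $\lesssim$ and $\asymp$ depend only on $d,s,r,\sigma$, and $n$ is assumed to exceed such a constant.

The functions $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$ form an orthonormal basis of $L^2$, and the $\nu(k)^{-s}e_k$ form one of $H$. Note that $T[e_k]\le2L$. Let $V_N$ be the span of the $e_k$ with $\nu(k)\le N$. Let $P_N$ be the projection onto $V_N$ and $m(N)$ its dimension. For $N\ge1$ we have the standard estimates for $m$ below, and we define $\tau$ by
\begin{align*}
\text{(D)}\quad&m(N)\asymp N\log^{d-1}(e+N),&\tau(N)&=\min\Big\{1,\frac{\log(e+M/N)}{\log(e+N)}\Big\}^{d-1},\\
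\text{(W)}\quad&m(N)\asymp N^d,&\tau(N)&=\min\Big\{1,\frac M{N^{d+1}}\Big\}^{\frac{d-1}{d+1}} .
\end{align*}
The function $\tau$ is nonincreasing. The next lemma identifies it as the fraction of the information on $V_N$ that members of $\cC_M$ can retain.

\begin{lemma}\label{tau}
In both problems the following hold for $1\le N\le n/4$.
\begin{enumerate}
\item[(a)] Every $G\in\cC_M$ satisfies $\sum_{\nu(k)\le N}G[e_k]\lesssim L\tau(N)m(N)$.
\item[(b)] If $m(N)\le M$, some $G\in\cC_M$ satisfies $G[f]\gtrsim L\tau(N)\|P_Nf\|_0^2$ for all $f\in V_{n/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (a) is always at most $2Lm(N)$. To use Lemma \ref{Lp}, we first pass from the grid to integrals. Given $f\in V_N$, define $g\in V_N$ by dividing $\hat f(k)$ by $\prod_j\operatorname{sinc}(\pi k_j/n)$, and in case (W) also by $\operatorname{sinc}(\pi|k|/n)$, where $\operatorname{sinc}x=\sin x/x$. Then $\|g\|_0\lesssim\|f\|_0$. Each sample of $f$, or of its wave, is the mean of $g$, or of its wave, over the cube of side $1/n$ centred at the sample point. By Jensen's inequality it suffices to bound continuous $L^p$ norms.

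In (b) it is enough to find weights that satisfy \eqref{packing} with total weight $\lesssim M$, since they can be divided by a constant.

{\bf Step 1.} Part (a) for (D).

Beckner's Sobolev inequality on the circle \cite{beckner} states that, for $2\le p<\infty$,
\[
\|g\|_{L^p(\mathbb T)}^2\le\sum_{l\in\mathbb Z}\gamma_l|\hat g(l)|^2,\qquad\gamma_l=\prod_{j=0}^{|l|-1}\frac{j+1-1/p}{j+1/p}.
\]
The factor with $j=0$ is $p-1$, and the others are at most $e^{(1-2/p)/j}$. Hence $\gamma_l\le ep\max\{1,|l|\}^{1-2/p}$.

Expand $g\in V_N$ in the first $d-1$ variables, with coefficients $g_{k'}(x_d)$. Applying the inequality in each of these variables, together with Minkowski's inequality, gives
\[
\|g\|_{L^p}^2\le(ep)^{d-1}\sum_{k'}\nu(k')^{1-2/p}\|g_{k'}\|_{L^p}^2 .
\]
The polynomial $g_{k'}$ has at most $3N/\nu(k')$ terms, so $\|g_{k'}\|_{L^p}^2\le(3N/\nu(k'))^{1-2/p}\|g_{k'}\|_{L^2}^2$. Lemma \ref{Lp} thus applies with $\Lambda\lesssim p^{d-1}N^{1-2/p}$. The choice $p=2\log(e+M/N)$ gives the bound $\lesssim LN\log^{d-1}(e+M/N)$, which proves (a).

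{\bf Step 2.} Part (b) for (D).

Let $h=d^{-1}\log(e+M/N)$. Let $\mathcal J$ be the set of $j\in\mathbb N_0^d$ with $j_1+\dots+j_d=\lfloor h^{-1}\log N\rfloor+d$. Then $|\mathcal J|\lesssim1/\tau(N)$. Let $A_j$ be the set of grid points in $\prod_l[0,e^{-hj_l}/(6d)]$. Since $N\le m(N)\le M$,
\[
L/|A_j|\le(6d)^dNe^{hd}\lesssim M .
\]
Give each of the $L$ periodic grid translates of $A_j$ the weight $1/(|A_j||\mathcal J|)$. Every point is covered with weight $1$, and the total weight is $\lesssim M$. For $f\in V_{n/4}$ the discrete Parseval identity gives
\[
G[f]=\frac L{|\mathcal J|}\sum_k|\hat f(k)|^2\sum_{j\in\mathcal J}\Big|\frac1{|A_j|}\sum_{x\in A_j}e^{2\pi ik\cdot x}\Big|^2 .
\]
If $\nu(k)\le N$, some $j\in\mathcal J$ has $|k_l|\le e^{hj_l}$ for all $l$. Then $|k\cdot x|\le1/6$ on $A_j$, so the inner mean has modulus at least $1/2$. This proves (b).

{\bf Step 3.} Part (a) for (W).

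Let $p=2(d+1)/(d-1)$. Strichartz's inequality \cite{strichartz} states that
\[
\|\cos(t\sqrt{-\Delta})g\|_{L^p(\mathbb R^{d+1})}\lesssim\|g\|_{H^{1/2}(\mathbb R^d)} .
\]
Apply it to a periodic $g\in V_N$ multiplied by a fixed smooth cutoff equal to $1$ on $[-3,3]^d$. By finite propagation speed, the periodic solution has norm $\lesssim N^{1/2}\|g\|_0$ in $L^p(\mathbb T^d\times[-1,1])$. Lemma \ref{Lp} gives the bound $\lesssim LNM^{(d-1)/(d+1)}$, which proves (a).

{\bf Step 4.} Part (b) for (W).

We use the plates of Knapp's example in Fourier restriction theory. Put
\[
\beta=\max\big\{N^{-1/2},\ \min\{1,M^{1/(d+1)}/N\}\big\}.
\]
Since $M\gtrsim N^d$, we have $\beta^{d-1}\asymp\tau(N)$ and $(N\beta)^{d+1}\lesssim M$. For a unit vector $\omega$ write $x^\perp=x-(x\cdot\omega)\omega$, and let
\[
\mathcal B_\omega=\Big\{(x,t):\ |x\cdot\omega+t|\le\frac1{20N},\ \ |x\cdot\omega|\le\frac1{20N\beta^2},\ \ |x^\perp|\le\frac1{20N\beta}\Big\}.
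\]
This symmetric convex body lies in $\{|x|,|t|\le1/10\}$ and has volume $\asymp(N\beta)^{-d-1}\gtrsim1/M$. Let $A_\omega=\mathcal B_\omega\cap n^{-1}\mathbb Z^{d+1}$. Some translate of $\frac12\mathcal B_\omega$ contains at least $L\operatorname{vol}(\frac12\mathcal B_\omega)$ lattice points, and their differences lie in $A_\omega$. Hence $|A_\omega|\gtrsim L/M$.

Give the weight $1/|A_\omega|$ to the translate of $A_\omega$ by each grid point $(x_0,t_0)$ with $\frac14\le t_0\le\frac34$. Each sample is covered with weight at most $1$, and the total weight is $\lesssim M$. Call the resulting operator $G_\omega$. By the symmetry of $A_\omega$, the mean of $u$ over such a translate is
\[
\frac12\sum_k\hat f(k)e^{2\pi ik\cdot x_0}\big(\mu_+(k)e^{2\pi i|k|t_0}+\mu_-(k)e^{-2\pi i|k|t_0}\big),
\]
where $\mu_\pm(k)$ is the mean of $\cos2\pi(k\cdot x\pm|k|t)$ over $A_\omega$. There are at least $n/2-1$ values of $t_0$. For $1\le|k|\le n/4$ we have $|\sum_{t_0}e^{4\pi i|k|t_0}|\le1/\sin(2\pi|k|/n)\le n/4$, while $\mu_\pm(0)=1$. Summing the squared means over $x_0$ and then over $t_0$, we obtain
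\[
G_\omega[f]\ge\frac L{32}\sum_k|\hat f(k)|^2\mu_+(k)^2\qquad(f\in V_{n/4}).
\]
If $0<|k|\le N$ and $\big|k/|k|-\omega\big|\le\beta$, then on $\mathcal B_\omega$
\[
\big|k\cdot x+|k|t\big|\le|k|\,|x\cdot\omega+t|+(|k|-k\cdot\omega)|x\cdot\omega|+|k\cdot x^\perp|\le\frac1{20}+\frac1{40}+\frac1{20}=\frac18 ,
\]
so $\mu_+(k)\ge1/2$. For fixed $k$ and uniformly random $\omega$, this event has probability $\gtrsim\beta^{d-1}$. The average of $G_\omega$ over $\omega$ therefore satisfies (b).
\end{proof}

The sets in Steps 2 and 4 overlap heavily. Theorem \ref{main} converts them into $M$ disjoint groups with no further loss in order.

\begin{theorem}\label{rates}
Fix $s\ge(d+1)/2$, $0\le r<s$ and $\sigma>0$. For all sufficiently large $n$, the following hold uniformly in $1\le M\le L$.

In problem {\rm(D)}, with $t_M=\min\{\log L,\ \log(\log L+ML^{-1/(2s+1)})\}$,
\[
\cR_M\asymp\Big(\frac{\log^{d-1}(e+M)}M\Big)^{2(s-r)}+\bigg(\frac1L\Big(\frac{\log^2L}{t_M}\Big)^{d-1}\bigg)^{\frac{2(s-r)}{2s+1}} .
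\]
In problem {\rm(W)},
\[
\cR_M\asymp M^{-\frac{2(s-r)}d}+L^{-\frac{2(s-r)}{2s+d}}+\Big(LM^{\frac{d-1}{d+1}}\Big)^{-\frac{2(s-r)}{2s+2d-1}} .
\]
\end{theorem}
\begin{proof}
Let $N_*$ be the largest $N\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{N}
m(N)\le M,\qquad m(N)N^{2s}\le L\tau(N),
\end{equation}
and let $N_*=1$ if there is none. Both conditions persist when $N$ decreases. We show that $\cR_M\asymp N_*^{-2(s-r)}$.

Suppose $N\ge1$ satisfies \eqref{N}. In case (D) we have $N\le n^{d/(d+2)}$ and $\tau(N)\gtrsim\log^{1-d}n$. In case (W) we have $n\gtrsim N^{1+d/(d+1)}$ and $\tau(N)\gtrsim N^{-(d-1)/(d+1)}$. Since $2s\ge d+1$, it follows in both cases that $N_*=o(n)$ and
\begin{equation}\label{grid}
m(n)n^{-2s}\lesssim\tau(N)m(N)N^{-2s},\qquad\text{hence also}\qquad n^{-2s}\lesssim\tau(N)N^{-2s}.
\end{equation}

{\bf Step 1.} The lower bound.

Let $N=\lambda N_*$, where the constant $\lambda>2$ is so large that $m(N)\ge3m(2N_*)$. Then $N\le n/4$ for large $n$. Let $\mathcal K=\{k:2N_*<\nu(k)\le N\}$ and $m=|\mathcal K|$, so that $m\ge2m(2N_*)$ and $m\asymp m(N)$. Let $\Gamma$ have the columns $N^{-s}m^{-1/2}e_k$, $k\in\mathcal K$. For $|\cP|\le M$ put $F=\sigma^{-2}\Gamma^*\Sigma_\cP\Gamma$.

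One of the conditions \eqref{N} fails at $2N_*$. If the first fails, then $\operatorname{rank}F\le M\le m/2$. If the second fails, it also fails at $N$, and Lemma \ref{tau}(a) gives $\tr F\lesssim N^{-2s}L\tau(N)\lesssim m$. In either case at least half of the eigenvalues of $F$ are $\lesssim1$. Since $\Gamma^*S^*S\Gamma\succeq N_*^{2r}N^{-2s}/m$, Lemma \ref{stat}(ii) yields $\cR(\cP)\gtrsim N_*^{-2(s-r)}$.

{\bf Step 2.} The upper bound.

If $N_*$ is below a constant, the zero estimator suffices. Otherwise let $N=N_*/\lambda\ge1$, where the constant $\lambda>1$ is now so large that $2C_0m(N)\le M$. Put $\tau=\tau(N)$ and $\alpha=\lambda'L\tau N^{-2s}$, with a constant $\lambda'\ge1$ to be chosen.

For $G\in\cC_M$ the operator $G(G+\alpha)^{-1}$ is at most $1$ and at most $G/\alpha$. Thus
\[
\tr G(G+\alpha)^{-1}\le m(N)+\frac1\alpha\sum_{\nu(k)>N}\nu(k)^{-2s}G[e_k].
\]
Use Lemma \ref{tau}(a) on the dyadic shells up to $n/4$, and $G[e_k]\le2L$ beyond. Since $m(2^jN)\lesssim2^{jd}m(N)$ and $2s>d$, the last sum is
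\[
\lesssim L\tau m(N)N^{-2s}+Lm(n)n^{-2s}\lesssim L\tau m(N)N^{-2s},
\]
by \eqref{grid}. For large $\lambda'$ we get $D_M(\alpha)\le2m(N)\le M/C_0$, so \eqref{upper} applies.

Take $G$ from Lemma \ref{tau}(b). Split $f\in H$ into $f_1=P_{n/4}f$ and $f_2=f-f_1$. In each residue class modulo $n\mathbb Z^d$, the sum of $\nu(k)^{-2s}$ over $\nu(k)>n/4$ is $\lesssim n^{-2s}$. The discrete Parseval identity, used at each time in case (W), and the Cauchy--Schwarz inequality therefore give $T[f_2]\lesssim Ln^{-2s}\|f\|_s^2$. By \eqref{grid} this is $\lesssim\alpha\|f\|_s^2$. Hence
\[
L\tau\|P_Nf\|_0^2\lesssim G[f_1]\le2G[f]+2T[f_2]\lesssim(G+\alpha)[f].
\]
So $E=SP_N$ satisfies $\|E(G+\alpha)^{-1}E^*\|\lesssim N^{2r}/(L\tau)$. It has rank $m(N)$, and $\|S-E\|\le N^{r-s}$. By \eqref{upper} and \eqref{N},
\[
\cR_M\lesssim N^{2r-2s}+\frac{N^{2r}m(N)}{L\tau}\lesssim N_*^{-2(s-r)} .
\]

{\bf Step 3.} The size of $N_*$.

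In case (W), \eqref{N} gives directly
\[
N_*\asymp\min\Big\{M^{\frac1d},\ L^{\frac1{2s+d}},\ \big(LM^{\frac{d-1}{d+1}}\big)^{\frac1{2s+2d-1}}\Big\}.
\]
In case (D) put $M_0=L^{1/(2s+1)}$. For $d=1$ we have $\tau=1$ and $N_*\asymp\min\{M,M_0\}$. Let $d\ge2$. Up to constants, the first condition in \eqref{N} reads $N\le M/\log^{d-1}(e+M)$. The second holds for $N<M_0/\log^2L$ and fails for $N>M_0$. For $N$ between these values, the first condition implies $M/N\gtrsim\log L$. Then $\log(e+M/N)\asymp\log(\log L+M/M_0)$, and so $\tau(N)\asymp(t_M/\log L)^{d-1}$. Therefore
\[
N_*\asymp\min\Big\{\frac M{\log^{d-1}(e+M)},\ M_0\Big(\frac{t_M}{\log^2L}\Big)^{\frac{d-1}{2s+1}}\Big\}.\qedhere
\]
\end{proof}

\begin{remark}
For $d=1$, problem {\rm(D)} is the periodic form of the problem in \cite{czz}. The full rate is kept exactly when $M\gtrsim L^{1/(2s+1)}$, which agrees with the choice made there for $s=2$.

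For $d\ge2$ the picture changes. In {\rm(D)}, a sequence $M=M(L)$ has $\cR_M=O(\cR_L)$ if and only if $\liminf\log M/\log L>1/(2s+1)$. In {\rm(W)} the condition is $M\gtrsim L^{(d+1)/(2s+d)}$. Yet the estimator of Step 2 for $M=L$ is linear, and its rank is $L^{1/(2s+1)}$ up to logarithms in {\rm(D)} and of order $L^{d/(2s+d)}$ in {\rm(W)}. In both problems, group means therefore need polynomially more stored numbers than general linear statistics to keep the full rate.
\end{remark}

\end{document}
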